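# How Many Nodes Does Convex Optimization Need in the Gossip Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A population of $n$ memoryless nodes can minimize a convex function over the simplex $\Delta_m$ by gossip. Each node holds one of $m$ arms, receives a noisy negative partial derivative as its reward, and may copy the arm of one random neighbor. We ask how accurate the population can become when the number of rounds is unlimited. Over all monotone reward-based copying rules, including time-varying ones, the minimax error is $\Theta(\log m/\log n)$ for Lipschitz objectives and $\Theta((\log m/\log n)^2)$ for smooth ones. Two dynamics of Lazarsfeld and Alistarh attain both rates once retuned. For strongly convex objectives with a sufficiently large condition number $\kappa$, the minimax error is $n^{-\gamma}$ with $\gamma=\kappa^{-\Theta(m)}$. Finally, with exact gradients and fixed $m$, a different rule reduces the population needed for smooth objectives from exponential to quasi-polynomial.

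## 1. Introduction

Lazarsfeld and Alistarh [1] introduced simple gossip dynamics that simulate multiplicative weights, and they applied these dynamics to convex optimization. In their application the iterate is the empirical distribution of the nodes' arms, and no node stores it. An arm that loses its last node is lost forever, even if the minimizer needs it. This raises a question with no counterpart in the usual oracle model: *what accuracy can $n$ nodes reach if rounds are free?*

**Problem Setting** *Let $m\ge3$, and let $n$ be a multiple of $m$. Let $\mathbf p^t\in\Delta_m$ record the fraction of nodes on each arm, with $\mathbf p^0=\mathbf 1/m$. Given a convex function $f$, round $t$ has two steps.*

(i) ***Rewards:*** *An oracle draws $\mathbf g^t=-\nabla f(\mathbf p^t)+\mathbf b^t$, where $\|\mathbf b^t\|_\infty\le1$ and $\mathbf b^t$ has mean zero given the past. Nodes on arm $j$ observe $g^t_j$.*

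(ii) ***Copying:*** *Each node independently samples one of the $n$ nodes uniformly. If its own reward is $a$ and the sampled node's reward is $b$, it copies that node's arm with probability $\rho_t(a,b)$.*

*A **scheme** consists of a horizon $T$, probability weights $\lambda_0,\dots,\lambda_T$, and rules $\rho_t$ that are **monotone**, meaning $\rho_t(a,b)\ge\rho_t(b,a)$ for $a\le b$. Its output is $\widetilde{\mathbf p}=\sum_t\lambda_t\mathbf p^t$. For a class $\mathcal C$ of objectives, define*
$$\mathrm{err}_n(\mathcal C):=\inf_{\text{schemes}}\ \sup_{f\in\mathcal C,\ \text{oracles}}\ \mathbb E[f(\widetilde{\mathbf p})]-\min_{\Delta_m}f .$$

Schemes include all adoption and comparison dynamics of [1], with arbitrary parameter schedules and with either the last or the average iterate as output.

**Discussion and Related Models** The closest result is [1, Theorem 2.4]. It requires $T=O(\log n)$, so its guarantee is at best of order $\sqrt{\log m/\log n}$. The extended version [2] shows that one particular protocol suffers linear regret against adversarial rewards over long horizons. In our setting, all mean rewards must come from a single convex function.

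The process is also an imitation dynamics in a potential game. Ackermann et al. [3] prove fast convergence in congestion games to states that imitation can barely improve. They point out that strategies can be lost, and they show that this is unlikely in a class of singleton games. Zino et al. [4] prove metastability for a fixed potential game as $n\to\infty$. Neither work bounds the population needed uniformly over convex objectives.

Deterministic population models are known to rely at times on recovery from far less than one individual [5]. Staged activation of coordinates in mirror flows is studied in [6]. Our upper bounds for noisy gradients start from the standard relative entropy analysis of exponentiated gradient [7]. Our rule for exact gradients is a lazy form of the classical "imitate if better" rule (see [8]).

**Our contributions** We obtain the following population sizes for a small target error $\epsilon$.

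| Objective | Gradients | Nodes |
|---|---|---|
| Lipschitz | noisy | $m^{\Theta(1/\epsilon)}$ |
| smooth | noisy | $m^{\Theta(1/\sqrt\epsilon)}$ |
| smooth and strongly convex ($m\ge4$, $\kappa\ge\mathrm{poly}(m)$) | noisy | $(1/\epsilon)^{\kappa^{\Theta(m)}}$ |
| smooth | exact | at most $\exp(O_m(\log^m(1/\epsilon)))$ |

By comparison, the guarantee of [1] corresponds to $m^{O(1/\epsilon^2)}$ nodes. We know of no earlier lower bound for this problem.

## 2. Technical Overview of Results

**Notation and Other Preliminaries** For $\nu\in[0,1]$, let $\mathcal C_\nu$ contain the convex $f:\mathbb R^m\to\mathbb R$ that satisfy $\|\nabla f\|_\infty\le1$ on $\Delta_m$ and
$$\|\nabla f(\mathbf p)-\nabla f(\mathbf q)\|_\infty\le2\|\mathbf p-\mathbf q\|_1^\nu\quad\text{on }\mathbb R^m .$$
The case $\nu=1$ is the smooth case. The case $\nu=0$ is the Lipschitz case, where $\nabla f$ is a fixed selection of subgradients. Let $\mathcal S_\kappa$ contain the $f\in\mathcal C_1$ with $\langle\nabla f(\mathbf p)-\nabla f(\mathbf q),\mathbf p-\mathbf q\rangle\ge\|\mathbf p-\mathbf q\|_1^2/\kappa$ on $\Delta_m$.

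We write $\mathbf p^\star$ for a minimizer, $f^\star$ for its value, and $p_J=\sum_{j\in J}p_j$. Logarithms are natural. Every error is at most $2$.

### 2.1. Local Dynamics and Growth Rates

The two protocols of [1] that we use are

- $\beta$-softmax-compare, with $\rho(a,b)=e^{\beta b}/(e^{\beta a}+e^{\beta b})$;
- $\beta$-sigmoid-adopt, with $\rho(a,b)=1/(1+e^{-\beta b})$.

For any rule, counting arrivals and departures gives the zero-sum update of [1]. Given the past and $\mathbf g^t$, the mean of $p_j^{t+1}$ is
$$\widehat p^{\,t+1}_j=p^t_j(1+F^t_j),\qquad F_j^t=\sum_kp^t_k\big(\rho_t(g^t_k,g^t_j)-\rho_t(g^t_j,g^t_k)\big).\tag{1}$$
Define the *growth rate* $r_j(\mathbf p):=\langle\mathbf p,\nabla f(\mathbf p)\rangle-\partial_jf(\mathbf p)\in[-2,2]$. By convexity, for $\mathbf p,\mathbf q\in\Delta_m$,
$$\langle\mathbf q,\mathbf r(\mathbf p)\rangle=\langle\nabla f(\mathbf p),\mathbf p-\mathbf q\rangle\ge f(\mathbf p)-f(\mathbf q).\tag{2}$$
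All our results come from estimating the *depth* $\log(1/p_j^t)$ of an arm that will be needed later. An arm deeper than $\log n$ is extinct.

### 2.2. Tight Bounds for Convex Objectives

**Theorem 2.1** *There are absolute constants $c,C>0$ such that, for all $m\ge3$, all multiples $n$ of $m$, and all $\nu\in[0,1]$,*
$$c\left(\frac{\log m}{\log n}\right)^{1+\nu}\le\ \mathrm{err}_n(\mathcal C_\nu)\ \le\ C\left(\frac{\log m}{\log n}\right)^{1+\nu}.$$
*With suitable $\beta$ and $T=\mathrm{polylog}(n)$, the average iterate of either protocol above attains the upper bound.*

For the upper bound, smoothness ensures that a needed arm declines quickly only while $f-f^\star$ is large. Relative entropy limits the sum of these gaps. For the lower bound, we make one arm look bad until a slow movement of the other arms is complete, by which time it is extinct. The proof is in Appendix B.

### 2.3. Strongly Convex Objectives

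**Theorem 2.2** *Fix $m\ge4$ and $\kappa\ge(1000m)^8$. For all sufficiently large multiples $n$ of $m$, we have $\mathrm{err}_n(\mathcal S_\kappa)=n^{-\gamma_n}$ with*
$$\kappa^{-2m}\le\gamma_n\le\kappa^{-(m-3)/32}.$$

The exponent is small because depth can cascade. While one arm recovers, it can push the remaining rare arms down $\kappa^{\Omega(1)}$ times as far. The upper bound shows that each arm causes at most one such amplification. The proof is in Appendix C.

### 2.4. Exact Gradients

Two-valued noise forces every rule to respond linearly to the mean rewards. Without noise, a rule can respond equally to small and large differences. Let $\alpha$-copy-if-better be the rule $\rho(a,b)=\alpha\cdot\mathbf 1\{b>a\}$.

**Theorem 2.3** *For each $m\ge3$ there is $c_m>0$ such that the following holds for all sufficiently large multiples $n$ of $m$. If $\mathbf b^t\equiv0$, then $\alpha$-copy-if-better, with $\alpha$ and $T$ depending only on $m$ and $n$, satisfies*
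$$\mathbb E[f(\mathbf p^T)]-f^\star\le\exp\big(-c_m(\log n)^{1/m}\big)\qquad\text{for every }f\in\mathcal C_1 .$$

The proof, in Appendix D, replaces the entropy argument by a count of the time spent in each dyadic cell of the simplex.

## 3. Conclusion

With noisy gradients, no monotone reward-based copying rule avoids an exponential population, even for smooth objectives on three arms. The dynamics of [1] have optimal error up to constant factors. Our lower bounds rely on nodes sampling one neighbor and ignoring arm labels. We do not know whether the population in Theorem 2.3 can be made polynomial, or how the exponent in Theorem 2.2 behaves for small $\kappa$.

## Appendix A. Details on Analysis Framework

### A.1. Consequences of Smoothness

Let $B_f(\mathbf p,\mathbf q)=f(\mathbf p)-f(\mathbf q)-\langle\nabla f(\mathbf q),\mathbf p-\mathbf q\rangle$. We use the following form of a standard inequality. For $f\in\mathcal C_\nu$ and $\delta>0$,
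$$\|\nabla f(\mathbf p)-\nabla f(\mathbf q)\|_\infty\le B_f(\mathbf p,\mathbf q)/\delta+2\delta^\nu.\tag{3}$$
To see this, call the left side $x$. The function $B_f(\cdot,\mathbf q)$ is nonnegative. A step of length $\delta$ from $\mathbf p$ along its steepest coordinate lowers it by at least $\delta x-2\delta^{1+\nu}$.

Let $S$ be the support of $\mathbf p^\star$, and put $\Gamma(\mathbf p)=\langle\mathbf p^\star,\mathbf r(\mathbf p)\rangle\ge f(\mathbf p)-f^\star$. For $\nu>0$ and $j\in S$, optimality gives $\partial_jf(\mathbf p^\star)\le\langle\mathbf p,\nabla f(\mathbf p^\star)\rangle$ and $B_f(\mathbf p,\mathbf p^\star)\le\Gamma(\mathbf p)$. Hence
$$-r_j(\mathbf p)\le2\|\nabla f(\mathbf p)-\nabla f(\mathbf p^\star)\|_\infty\le2\Gamma(\mathbf p)/\delta+4\delta^\nu.\tag{4}$$
For $\nu=0$, the outer inequality holds because $r_j\ge-2$.

### A.2. Tracking the Two Protocols

Let $\mathcal E$ be the event that $|p_j^{t+1}-\widehat p_j^{\,t+1}|\le n^{-1/3}$ for all $j$ and all $t<T$. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le2mT\exp(-2n^{1/3})$.

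Call a time $t\le T$ *safe* if $p^s_j\ge n^{-1/6}$ for all $j\in S$ and all $s<t$. Time $0$ is safe.

**Lemma A.1** *Let $n^{-1/12}\le\alpha\le1/32$. Run $2\alpha$-softmax-compare or $4\alpha$-sigmoid-adopt. There is a random variable $\eta$ with*
$$\mathbb P(\eta>19\alpha^2T+x)\le2m\exp\big(-x^2/(8\alpha^2T)\big)\qquad(x>0)$$
*such that, on $\mathcal E$, every safe $t$ and every $j\in S$ satisfy*
$$\Big|\log(mp_j^t)-\alpha\sum_{s<t}r_j(\mathbf p^s)\Big|\le\eta,\tag{5}$$
$$\Big|\mathrm{KL}(\mathbf p^\star\|\mathbf p^t)-\mathrm{KL}(\mathbf p^\star\|\mathbf p^0)+\alpha\sum_{s<t}\Gamma(\mathbf p^s)\Big|\le\eta.\tag{6}$$
*In particular, $\alpha\sum_{s<t}\Gamma(\mathbf p^s)\le\log m+\eta$.*

**Proof** The difference $\rho(a,b)-\rho(b,a)$ equals either $\tanh(\alpha(b-a))$ or $\frac12(\tanh2\alpha b-\tanh2\alpha a)$. For $a,b\in[-2,2]$, both are within $64\alpha^3/3\le\alpha^2$ of $\alpha(b-a)$.

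On $\mathcal E$, for $s<t$, the relative sampling error of arm $j$ is at most $n^{-1/6}\le\alpha^2$. Using (1) and $|\log(1+u)-u|\le u^2$ for $|u|\le\frac12$, we get
$$\big|\log(p_j^{s+1}/p_j^s)-\alpha(g_j^s-\langle\mathbf p^s,\mathbf g^s\rangle)\big|\le19\alpha^2 .$$
The martingale $M_j^t=\alpha\sum_{s<t}(b_j^s-\langle\mathbf p^s,\mathbf b^s\rangle)$ has increments bounded by $2\alpha$. Set $\eta=19\alpha^2T+\max_{j,\,t\le T}|M_j^t|$. Summing over $s$ gives (5), and the maximal Azuma inequality gives the tail bound. Averaging (5) with weights $p_j^\star$ gives (6). ■

### A.3. Tracking an Arbitrary Scheme

Suppose $\|\nabla f\|_\infty\le\frac12$ on $\Delta_m$. The *binary oracle* draws independent rewards $g_j^t\in\{\pm\frac12\}$ with means $-\partial_jf(\mathbf p^t)$. Put
$$a_t=\rho_t(-\tfrac12,\tfrac12)-\rho_t(\tfrac12,-\tfrac12)\in[0,1],\qquad r_J=\sum_{j\in J}p_jr_j/p_J ,$$
with $r_J=0$ when $p_J=0$.

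**Lemma A.2** *Under the binary oracle, $\mathbb E[p_J^{t+1}\mid\text{past}]=p_J^t(1+a_tr_J(\mathbf p^t))$. Moreover, for every stopping time $\sigma\le T$ and every $\Lambda>1$, with probability at least $1-1/\Lambda$,*
$$p_J^t\le\Lambda\,p_J^\sigma\exp\Big(\sum_{\sigma\le s<t}a_sr_J(\mathbf p^s)\Big)\qquad\text{for all }t\in[\sigma,T].$$

**Proof** For binary rewards, (1) reads $F_j^t=a_t(g_j^t-\langle\mathbf p^t,\mathbf g^t\rangle)$, which gives the first claim. Since $1+x\le e^x$, the ratio of $p_J^t$ to the exponential is a nonnegative supermartingale. The second claim is Ville's maximal inequality for this ratio. ■

## Appendix B. Details on Convex Objectives

### B.1. Upper Bound in Theorem 2.1

Set $\delta=1000\log m/\log n$. If $\delta>1/32$, the bound is trivial. Otherwise, put
$$\epsilon=\delta^{1+\nu},\qquad\ell=\log(1/\epsilon),\qquad\alpha=\epsilon/\ell,\qquad T=\lceil\ell\log m/\epsilon^2\rceil .$$
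Then $\log m\le\epsilon\alpha T\le2\log m$ and $\alpha^2T\le2\log m/\ell$. Since $\log n\ge32000$, we also have $\alpha\ge(\log n)^{-4}\ge n^{-1/12}$ and $\mathbb P(\mathcal E^c)\le\epsilon$.

Lemma A.1 with $x=8\log m$ gives $\eta\le46\log m$, except with probability $2m^{1-4\ell}\le\epsilon$. Assume this bound and $\mathcal E$. For safe $t$ and $j\in S$, inequalities (4) and (5) give
$$\log\frac1{p_j^t}\le47\log m+\frac{94\log m}{\delta}+4\alpha T\delta^\nu\le\frac{149\log m}{\delta}<\frac{\log n}6 .$$
By induction, $T$ is safe. Jensen's inequality then bounds the error of the average iterate by
$$\frac1T\sum_{t<T}\Gamma(\mathbf p^t)\le\frac{47\log m}{\alpha T}\le47\epsilon .$$
The two exceptional events add at most $4\epsilon$ to the expected error. ■

### B.2. Lower Bound in Theorem 2.1

**The objectives.** Set $\delta=\log m/(10^4\log n)$ and $\varphi(x)=|x|^{1+\nu}/(1+\nu)$. Define
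$$y=p_1+p_2,\qquad z=p_2,\qquad u=z+\delta(0.9-y),\qquad v=\delta(1-y),$$
$$f=\tfrac14\big(\varphi(u)+\varphi(v)\big),\qquad\bar f=\tfrac14\big(\bar\varphi(u)+\varphi(v)\big).$$
Here $\bar\varphi$ equals $\varphi$ on $[\delta/10,\infty)$ and continues to the left along its tangent line.

Both $\varphi'$ and $\bar\varphi'$ are $\nu$-Hölder with constant $2$. The coefficients of $u$ and $v$ lie in $[-1,1]$, and so do their values on $\Delta_m$. Hence $f,\bar f\in\mathcal C_\nu$, with gradients bounded by $\frac12$ on $\Delta_m$. Fix any scheme and use the binary oracle.

**Extinction.** In the region $y<0.8$ we have $u>\delta/10$, so $\nabla f=\nabla\bar f$ there. Put $\psi=\varphi'(u)/4$ and $\mu=\delta(\varphi'(u)+\varphi'(v))/4$. The gradient is $(-\mu,\psi-\mu,0,\dots,0)$. Since $0<v\le10u$, we have $0\le\mu\le11\delta\psi$. Therefore
$$r_{\{1,2\}}\le11\delta\psi,\qquad r_2=(1-y)\mu-(1-z)\psi\le-\psi/10 .$$

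Apply Lemma A.2 from time $0$, once to $\{1,2\}$ with $\Lambda=1.1$ and once to $\{2\}$ with $\Lambda=100$. Both conclusions hold on an event $\mathcal G$ of probability at least $0.08$.

Let $\tau$ be the first time with $y^\tau\ge0.8$. Suppose that $\mathcal G$ holds and $\tau\le T$, and put $A=\sum_{t<\tau}a_t\psi(\mathbf p^t)$. Then $0.8\le(2.2/m)e^{11\delta A}$, so
$$11\delta A\ge\log(4m/11)\ge(\log m)/13 .$$
It follows that $A\ge60\log n$, and hence $z^\tau\le(100/m)n^{-6}<1/n$. Thus, on $\mathcal G$, either $y$ never reaches $0.8$, or arm $2$ is extinct when it does.

**The output.** Couple the runs on $f$ and $\bar f$ so that they agree through time $\tau$. On $\mathcal G$ they have the same sequence $z^0,\dots,z^T$, and so the same output coordinate $\widetilde z$.

- Suppose $\widetilde z\le\delta/20$. Since $v-u=\delta/10-z$, the output on $f$ has $\max(|u|,|v|)\ge\delta/40$. Also $f^\star=0$, attained at $y=1$ and $z=\delta/10$. The error on $f$ is thus at least $\frac18(\delta/40)^{1+\nu}$.
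- Suppose $\widetilde z>\delta/20$. Since $\bar\varphi'\ge(\delta/10)^\nu$, every $\mathbf p\in\Delta_m$ satisfies $\bar f(\mathbf p)-\bar f(1,0,\dots,0)\ge\frac14(\delta/10)^\nu z$. The error on $\bar f$ is thus at least $\delta^{1+\nu}/800$.

The two expected errors therefore sum to $\Omega(\delta^{1+\nu})$. ■

**Remark B.1** *For $\nu=1$, the function $f$ is a least-squares objective with two equations. On $\mathcal G$, every iterate has $u>\delta/10$ or $z=0$. So even the best iterate has error $\Omega(\delta^2)$.*

## Appendix C. Details on Strongly Convex Objectives

Throughout this appendix, $m$ and $\kappa$ are fixed and $n$ is sufficiently large. Implicit constants may depend on $m$ and $\kappa$.

### C.1. Upper Bound on the Error in Theorem 2.2

Put
$$\gamma=\tfrac12(21\kappa m)^{-(m+1)},\qquad\epsilon=n^{-\gamma},\qquad\alpha=\epsilon^4,\qquad T=\lceil\epsilon^{-5}\rceil,$$
and run either protocol of Lemma A.1. Taking $x=\epsilon/2$ there shows that, with probability at least $1-\epsilon$, both $\mathcal E$ and $\eta\le\epsilon$ hold. Assume this, and fix a safe time $\tau$. For $t\le\tau$, define $\delta_t=\|\mathbf p^t-\mathbf p^\star\|_1$ and
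$$D_t=\log m+1+4\alpha\sum_{s<t}\delta_s,\qquad Q_t=\mathrm{KL}(\mathbf p^\star\|\mathbf p^0)+2\epsilon-\alpha\sum_{s<t}\Gamma(\mathbf p^s).$$
By (4) and (5), every arm in $S$ has depth at most $D_t$ at time $t$. By (6), we have $\epsilon\le Q_t\le\mathrm{KL}(\mathbf p^\star\|\mathbf p^t)+3\epsilon$. Strong convexity gives $\Gamma(\mathbf p^t)\ge\delta_t^2/\kappa$, so
$$\delta_t(D_{t+1}-D_t)\le4\kappa(Q_t-Q_{t+1}).\tag{7}$$

Let $J_t=\{j:p_j^t<p_j^\star/2\}$. For $j\notin J_t$, we have $p_j^\star\log(p_j^\star/p_j^t)\le2(p_j^\star-p_j^t)_+$. Since $\delta_t=2\sum_j(p_j^\star-p_j^t)_+$, it follows that
$$Q_t\le3\epsilon+\delta_t+D_t\,p^\star_{J_t},\qquad p^\star_{J_t}\le\delta_t.\tag{8}$$

We split the rounds $t<\tau$ into three kinds.

(a) Rounds with $\delta_t\le\epsilon$ add at most $4\alpha T\epsilon\le8$ to $D$ in total.

(b) A round with $\delta_t>\epsilon$ and $Q_t\le5\delta_t$ adds at most $20\kappa\log(Q_t/Q_{t+1})$, by (7). These rounds add at most $20\kappa\log(Q_0/\epsilon)$ in total.

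(c) In any other round, (8) gives $Q_t\le5D_tp^\star_{J_t}$. Charge the round to an arm $j\in J_t$ with largest $p_j^\star$. Then $Q_t\le5mD_tp_j^\star$ and $\delta_t\ge p_j^\star$. Let $t_j$ be the first round charged to $j$. By (7), all rounds charged to $j$ together add at most $4\kappa Q_{t_j}/p_j^\star\le20\kappa mD_{t_j}$.

Taking the at most $m$ times $t_j$ in increasing order gives
$$D_\tau\le(1+20\kappa m)^m\big(\log m+9+20\kappa\log(Q_0/\epsilon)\big)\le(21\kappa m)^m\cdot21\kappa\log\frac1\epsilon\le\frac{\log n}6 .$$
By induction, $T$ is safe. As in Appendix B.1, the average iterate has expected error at most $(\log m+3)\epsilon\le n^{-\gamma/2}$. Finally, $2/\gamma\le(84m\kappa)^{m+1}\le\kappa^{2m}$. ■

### C.2. Lower Bound on the Error in Theorem 2.2

**The objective.** Put $K=\kappa^{1/8}\ge1000m$ and $d=m-2$, and number the arms $0,\dots,d+1$. Set
$$\theta=n^{-2(12/K)^{d-1}},\qquad\theta_0=0,\quad c_0=1,\qquad\theta_i=\theta K^{-2i},\quad c_i=K+i\quad(1\le i\le d).$$
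Note that $\theta\to0$ as $n\to\infty$. Write $x_i=p_i-\theta_i$ for $0\le i\le d$. For $1\le i<d$, put $v_i=(K\sum_{j=i+1}^dx_j-x_i)_+$, and put $v_d=0$. Define
$$\Psi=\frac12\sum_{i=0}^dx_i^2+\frac12\sum_{i=1}^{d}v_i^2,\qquad\Phi=\Psi+\frac{K^4}2\Big(\sum_{i=0}^dc_ix_i\Big)_+^2,\qquad f=\frac\Phi{20K^6}.$$

These functions are convex, and they vanish together with their gradients at $\mathbf x=0$. From $\ell_1$ to $\ell_\infty$, the map $\nabla\Psi$ is $K^3$-Lipschitz and $\nabla\Phi$ is $5K^6$-Lipschitz. Hence $f^\star=0$ and $\|\nabla f\|_\infty\le\frac12$ on $\Delta_m$. On the simplex, $\sum_{i\le d}(p_i-q_i)^2\ge\|\mathbf p-\mathbf q\|_1^2/(4m)$. Since $80mK^6\le\kappa$, we have $f\in\mathcal S_\kappa$.

Fix any scheme and use the binary oracle. From now on we compute $\mathbf r$ from $\Phi$ and divide each $a_t$ by $20K^6$. This leaves the products $a_tr_J$ unchanged.

Call $\mathbf p$ *far* if $M:=\sum_{i\le d}p_i>\theta^{2/3}$. At a far point, $w:=K^4\sum_ic_ix_i\ge K^4M/2$, and $\|\nabla\Psi\|_\infty\le2K^3M\le w/10$. Thus
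$$|\partial_j\Phi-c_jw|\le w/10\quad(0\le j\le d),\qquad\partial_{d+1}\Phi=0.\tag{9}$$

**Lemma C.1** *Let $1\le i<d$, and suppose $p_j<\theta_j/2$ for all $i\le j\le d$. Then $r_i\le3\theta_i$, and $r_j\le-K\theta_i/4$ for all $i<j\le d$.*

**Proof** Suppose first that $\mathbf p$ is far. Arms $i,\dots,d$ have total mass $O(\theta)$, so (9) gives $\langle\mathbf p,\nabla\Phi\rangle\le(c_i-0.8)w$. Hence $r_j\le-0.7w\le-\theta^{2/3}$ for $i\le j\le d$, which suffices.

Otherwise, $|\langle\mathbf p,\nabla\Phi\rangle|=O(\theta^{4/3})=o(\theta)$. For $i\le j\le d$, we have $x_j\ge-\theta_j$ and $v_j\le\theta_j$. Also $v_i\ge\theta_i/2-K\sum_{j>i}\theta_j\ge\theta_i/3$. Therefore $\partial_i\Phi\ge-2\theta_i$, and $\partial_j\Phi\ge K\theta_i/3-2\theta_j$ for $i<j\le d$. ■

**Step 1: arm $0$ creates an initial depth.** Let $J=\{1,\dots,d\}$ and $h=1.1(1-p_J)w$. At far points, (9) gives $r_0\ge-h$. It also gives $r_J\le-Kh/2$ unless $p_J=0$. Moreover, $a_th\le\frac12$.

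Put $H_t=\sum_{s<t}a_sh(\mathbf p^s)$. Let $\sigma$ be the first time $t$ at which $p_0^t\le\theta^{2/3}$, or $H_t\ge\frac16\log(1/\theta)$, or $t=T$. All iterates before $\sigma$ are far.

Since $(1-x)e^{2x}\ge1$ on $[0,\frac12]$, the process $p_0^te^{2H_t}$ stopped at $\sigma$ is a submartingale. Also $e^{2H_\sigma}\le e\,\theta^{-1/3}$. Hence
$$1/m\le e\,\theta^{1/3}+e\,\theta^{-1/3}\,\mathbb P(p_0^\sigma>\theta^{2/3}),$$
so this probability is at least $\theta^{1/3}/(3m)$.

Apply Lemma A.2 with $\Lambda=1/\theta$, to the set $J$ from time $0$ and to each arm of $J$ from time $\sigma$. Let $\mathcal G$ be the event that all these bounds hold and $p_0^\sigma>\theta^{2/3}$. Then
$$\mathbb P(\mathcal G)\ge\theta^{1/3}/(3m)-m\theta\ge\theta^{1/2}.$$

We show that $\Phi(\widetilde{\mathbf p})\ge\theta^4/2$ on $\mathcal G$. If $\sigma=T$, this holds because $\widetilde p_0>\theta^{2/3}$. So assume $\sigma<T$. Then $H_\sigma\ge\frac16\log(1/\theta)$, which gives $p_J^\sigma\le\theta^{K/12-1}\le\theta^3$. Consequently, for $j\in J$ and $t\ge\sigma$,
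$$p_j^t\le\theta^2e^{R_j(t)},\qquad R_j(t):=\sum_{\sigma\le s<t}a_sr_j(\mathbf p^s).\tag{10}$$

**Step 2: the depth cascades.** Put $L=\frac12\log(1/\theta)$ and $\tau_0=\sigma$. For $i\ge1$, let $\tau_i$ be the first $t\in[\sigma,T]$ with $p_i^t\ge\theta_i/2$, or $\infty$ if there is none. We claim that, for $1\le i<j\le d$:

- $R_j(t)\le0$ whenever $\sigma\le t\le\min(\tau_i,T)$;
- if $\tau_i<\infty$, then $R_j(\tau_i)\le-(K/12)^iL$.

We use induction on $i$, starting from $R_j(\tau_0)=0$. By (10) and the induction hypothesis, each of the arms $i,\dots,d$ has mass at most $\theta^2$ from time $\sigma$ through time $\min(\tau_{i-1},T)$. If $\tau_{i-1}=\infty$, then $\tau_i=\infty$ and both claims follow.

Otherwise, $\tau_i>\tau_{i-1}$. Consider a round $t\in[\tau_{i-1},\tau_i)$ with $R_j(t)\le0$ for all $j>i$. By (10), Lemma C.1 applies at $\mathbf p^t$, so none of these $R_j$ increases. Induction on $t$ proves the first claim.

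If $\tau_i<\infty$, then (10) forces $R_i(\tau_i)\ge L$. Thus $R_i$ has risen by at least $(K/12)^{i-1}L$ since time $\tau_{i-1}$. By Lemma C.1, each $R_j$ with $j>i$ has fallen at least $K/12$ times as much. This proves the second claim.

Now take $i=d-1$, and note that $(K/12)^{d-1}L=\log n$. If $\tau_{d-1}<\infty$, then arm $d$ has mass at most $\theta^2/n$ at that time, so it is extinct. In either case, $p_d^t\le\theta^2$ for all $t\in[\sigma,T]$.

**Step 3: the output.** Let $W=\sum_{t<\sigma}\lambda_t$. Then $\widetilde p_0\ge W\theta^{2/3}$ and $\widetilde p_d\le W+\theta^2$. If $W\ge\theta_d/4$, the output has $x_0\ge\theta^2$. Otherwise it has $|x_d|\ge\theta_d/2\ge\theta^2$. In both cases, $\Phi(\widetilde{\mathbf p})\ge\theta^4/2$.

The expected error is therefore at least $\theta^{9/2}/(40K^6)\ge\theta^5$. Hence
$$\gamma_n\le10(12/K)^{m-3}\le(120/K)^{m-3}\le K^{-(m-3)/4}=\kappa^{-(m-3)/32}.\qquad■$$

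## Appendix D. Details on Exact Gradients

We prove Theorem 2.3. Let $C=C(m)$ be a constant chosen at the end, and put
$$\epsilon=\exp\Big(-\Big(\frac{\log n}{13C}\Big)^{1/m}\Big),\qquad\zeta=\epsilon^{17},\qquad\alpha=\zeta^2,\qquad T=\Big\lceil\frac{C\log^m(1/\epsilon)}\alpha\Big\rceil .$$
Implicit constants depend only on $m$, and not on $C$. For large $n$, we have $n^{-1/6}\le\min(\alpha^2,e^{-2\alpha T}/m)$ and $\mathbb P(\mathcal E^c)\le\epsilon$. It thus suffices to show that $f(\mathbf p^T)\le f^\star+2\epsilon$ on $\mathcal E$, which we now assume.

### D.1. Descent

Here (1) reads $F_j=\alpha\omega_j$, where $\omega_j=\sum_kp_k\,\mathrm{sgn}(r_j-r_k)$. Induction on $t$ gives
$$p_j^t\ge e^{-2\alpha t}/m,\qquad\big|p_j^{t+1}/p_j^t-1-\alpha\omega_j(\mathbf p^t)\big|\le\alpha^2.\tag{11}$$
In particular, $\|\mathbf p^{t+1}-\mathbf p^t\|_1\le2\alpha$.

Let $V(\mathbf p)=\sum_jp_j|r_j(\mathbf p)|$ and $V_t=V(\mathbf p^t)$. Since $\sum_jp_j\omega_j=\sum_jp_jr_j=0$,
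$$-\sum_jp_j\omega_j\,\partial_jf=\frac12\sum_{j,k}p_jp_k|r_j-r_k|\ge\frac V2 .$$
Smoothness now gives $f(\mathbf p^{t+1})\le f(\mathbf p^t)-\alpha V_t/2+9\alpha^2$. So the sequence $\phi_t=f(\mathbf p^t)+9\alpha^2(T-t)$ satisfies
$$\phi_t-\phi_{t+1}\ge\alpha V_t/2,\qquad f(\mathbf p^t)\le\phi_t\le f(\mathbf p^t)+\zeta.\tag{12}$$
If some iterate has error at most $\epsilon$, then (12) finishes the proof. Suppose for contradiction that none does. Call a round $t<T$ *active* if $V_t\ge\zeta$, and *quiet* otherwise.

### D.2. Active Rounds

**Lemma D.1** *The number of active rounds is $O(\log^m(1/\epsilon)/\alpha)$.*

**Proof** Partition each coordinate axis into $[0,\zeta]$ and the intervals $(2^k\zeta,2^{k+1}\zeta]$ for $k\ge0$. Some coordinate is always at least $1/m$, so this partitions $\Delta_m$ into $O(\log^{m-1}(1/\epsilon))$ cells.

For $\mathbf p,\mathbf q$ in one cell $Z$, we have $q_j\le2p_j+\zeta$. By (2), $f(\mathbf p)-f(\mathbf q)\le2V(\mathbf p)+2m\zeta$.

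The sequence $U_t=\phi_t-\inf_Zf+\zeta$ is nonincreasing, and it lies in $[\zeta,3]$ whenever $\mathbf p^t\in Z$. In an active round in $Z$, we have $U_t\le(2m+4)V_t$. By (12), such a round multiplies $U_t$ by at most $1-\alpha/(4m+8)$. So each cell contains $O(\log(1/\epsilon)/\alpha)$ active rounds. ■

### D.3. Quiet Rounds

For $0<\xi\le1/m$ and $V(\mathbf p)\le\xi^2$, define the *$\xi$-label* of $\mathbf p$ to be the nonempty set $\{j:p_j\ge\xi\}$.

**Lemma D.2** *If $\mathbf p$ and $\mathbf q$ have the same $\xi$-label, then $|f(\mathbf p)-f(\mathbf q)|=O(\xi)$ and $\|\mathbf r(\mathbf p)-\mathbf r(\mathbf q)\|_\infty=O(\sqrt\xi)$.*

**Proof** On the label we have $|r_j(\mathbf p)|\le\xi$, and off it we have $q_j<\xi$. Thus $\langle\mathbf q,\mathbf r(\mathbf p)\rangle=O(\xi)$, and symmetrically $\langle\mathbf p,\mathbf r(\mathbf q)\rangle=O(\xi)$. The first claim follows from (2).

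These two inner products sum to $B_f(\mathbf p,\mathbf q)+B_f(\mathbf q,\mathbf p)$. By (3) with $\delta=\sqrt\xi$, the gradients differ by $O(\sqrt\xi)$. The second claim follows by writing $r_j=r_k+\partial_kf-\partial_jf$ with $k$ in the label. ■

**Lemma D.3** *If quiet rounds $t_1\le t_2$ have the same $\sqrt\zeta$-label, then $\alpha t_2\le5\alpha t_1+2\log m$.*

**Proof** Lemma D.2 and (12) give $\alpha\sum_{t_1\le t<t_2}V_t=O(\zeta^{1/2})$. By smoothness, both $V_t$ and $\mathbf r(\mathbf p^t)$ change by $O(\alpha)$ per round.

Suppose $V_t=v\ge2\zeta$ for some $t\in[t_1,t_2]$. Then $V$ stays at least $v/2$ for $\Omega(v/\alpha)$ rounds starting at $t$, and all of these precede the quiet round $t_2$. Hence $v^2=O(\zeta^{1/2})$. So $V_t=O(\zeta^{1/4})$ throughout $[t_1,t_2]$.

Apply Lemma D.2 with $\xi$ a large enough constant times $\zeta^{1/8}$. On this interval, the vectors $\mathbf r(\mathbf p^t)$ lie in at most $2^m$ sets of diameter $O(\zeta^{1/16})$. Consecutive vectors are $O(\alpha)$ apart. The whole sequence therefore has diameter $O(\zeta^{1/16})$, which is at most $\epsilon/2$.

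By (2) with $\mathbf q=\mathbf p^\star$, some arm $j$ has $r_j(\mathbf p^{t_1})>\epsilon$. So $r_j\ge\epsilon/2$ throughout the interval. The arms with $r_k\ge r_j$ have total mass at most $2V_t/\epsilon\le\frac18$, and hence $\omega_j\ge\frac34$.

By (11), $p_j$ starts at $e^{-2\alpha t_1}/m$ or more and grows by a factor of at least $e^{\alpha/2}$ per round. Since $p_j^{t_2}\le1$, the claim follows. ■

### D.4. Deriving the Final Bound

Let $A=O(\log^m(1/\epsilon))$ be $\alpha$ times the number of active rounds. For each $\sqrt\zeta$-label that occurs in a quiet round, take the interval from its first quiet round to its last. These at most $2^m$ intervals cover all quiet rounds.

Order the intervals by left endpoint. Let $L_k$ be $\alpha$ times the largest right endpoint among the first $k$, with $L_0=0$. Every uncovered round is active, so Lemma D.3 gives
$$L_{k+1}\le5(L_k+A+\alpha)+2\log m,\qquad\alpha T\le\max_kL_k+A+\alpha .$$
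Thus $\alpha T\le C'\log^m(1/\epsilon)$ for a constant $C'$ that depends only on $m$. Choosing $C>C'$ contradicts the definition of $T$. The expected error is therefore at most $4\epsilon$, which proves Theorem 2.3. ■
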